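# On the maximal order of multipoint root-solvers with bounded memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The highest R-order attainable in solving a scalar equation with $n+1$ evaluations per iteration and a prescribed amount of memory is determined. Memory is measured by the number $\sigma$ of bits passed between iterations per correct bit of the current approximation; work space within an iteration is free. The maximal order is found for all $n\ge1$ and $\sigma\ge1$. In particular, $q\le n$ extra numbers, each as long as the approximation, raise the Kung–Traub order $2^n$ to exactly $2^{n+1}-2^{n-q}$. The upper bound allows arbitrary Borel rules and arbitrary derivatives, and holds for almost every entire function with respect to a Gaussian measure. It is attained near every simple zero of every smooth function by a derivative free family. For $n\ge2$, $\sigma>1$ and almost every function, a derivative free method whose number of correct bits grows by the maximal factor in the limit must use a Steffensen step whose parameter tends to $-1/f'(\alpha)$.

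*MSC:* 65H05, 65Y20

*Keywords:* Nonlinear equations; Multipoint methods; Methods with memory; Self-correcting parameters; Maximal R-order

## 1. Introduction

A multipoint method for an equation $f(x)=0$ makes several evaluations in each iteration and is judged by the order that it extracts from them. For methods without memory the best order is known. Kung and Traub [2] constructed methods of order $2^n$ with $n+1$ evaluations and conjectured that *no method without memory does better*. Colbrook [3] has recently proved this conjecture.

Memory breaks the barrier. The derivative free families of [2] and [4] begin with the Steffensen step $x_k+\gamma f(x_k)$. Following an idea of Traub [1], Džunić and Petković [5] recalculated $\gamma$ from old data so that it tends to $-1/f'(\alpha)$, where $\alpha$ is the zero sought. This *self-correcting parameter* raises the order by up to 50%. A second parameter gives 75% [6,7], and further parameters give a little more [8].

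In the other direction, even unlimited memory cannot raise the order above $2^{n+1}$. This was shown by Brent, Winograd and Wolfe [9] for function values and by Werschulz [10] for Hermitian information. We know of no published upper bound between the two extremes. Two questions therefore remain. Are the gains of 50% and 75% features of particular formulae, or the most that so much memory can give? Could something other than a self-correcting parameter use the same memory equally well?

To answer them one has to measure memory. A single real number can encode any amount of data, so we count bits, as multi-precision arithmetic does. A method has *storage index* $\sigma$ if it passes to the next iteration asymptotically $\sigma$ bits per correct bit of its current approximation. Keeping only the approximation means $\sigma=1$, and each further number of the same length adds one.

We determine the maximal R-order $R_n(\sigma)$ of methods with Borel rules for all $n\ge1$ and $\sigma\ge1$. For $\sigma\le n+1$ it is the broken line

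$$R_n(1+q+\theta)=2^{n+1}-2^{n-q}\Big(1-\frac\theta2\Big)\qquad(q=0,\dots,n-1,\quad 0\le\theta\le1).\tag{1}$$

Beyond this range it follows algebraic arcs and tends to $2^{n+1}$. The result has the following features:

1. the gains of 50%, 75%, 87.5%, … are exactly the largest possible with $1,2,3,\dots,n$ extra numbers;
2. derivatives, other continuous linear functionals and non-stationary rules do not help;
3. the upper bound holds for almost every entire function, not only for a specially constructed one;
4. for $n\ge2$ and $\sigma>1$, the parameter of [5] is forced on extremal derivative free methods, in the sense of Theorem 4.

The upper bound rests on an inequality which says that each bit of accuracy gained beyond plain interpolation costs a bit of storage. To include derivatives we use Colbrook's Wronskian lemma [3]. Counting memory states is a familiar device in space complexity, and Brent [11] studied the precision needed in old function values, with running time as the cost.

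Section 2 defines the class of methods and the curve $R_n$. The extremal families are constructed in Section 3 and analysed in Section 4. The upper bound is proved in Section 5 and the necessity of the self-correcting parameter in Section 6. Section 7 gives numerical values.

## 2. Multipoint methods with bounded memory

Throughout, $n\ge1$ and $\nu=n+1$. Logarithms are to base 2, and $|s|$ is the length of a binary string $s$.

*The class of methods.*

Let $\mathcal E$ be the space of real entire functions with locally uniform convergence. An *evaluation* is a continuous linear functional on $\mathcal E$, for example $f\mapsto f^{(i)}(y)$. We identify it with the sequence of its values at $1,t,t^2,\dots$.

A *method* assigns to each index $k\ge0$ and each finite binary string $s$:

- a real approximation $x(k,s)$;
- Borel rules that choose $\nu$ evaluations in turn, each from the exact results of the preceding ones;
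- a Borel rule that produces a new string from the $\nu$ results.

Arithmetic and work space within an iteration are unrestricted. The method is *derivative free* if all its evaluations are values at real points. It can then be applied to functions outside $\mathcal E$ as well.

A *run* on $f$ is the sequence of strings $s_0,s_1,\dots$ generated from any $s_0$. The string $s_0$ may depend on $f$ in any way. Suppose that $x_k=x(k,s_k)$ tends to a zero $\alpha$, and put

$$\varepsilon_k=x_k-\alpha,\qquad N_k=-\log|\varepsilon_k|.$$

The *R-order* [12] of the run is $\liminf N_k^{1/k}$. Its *storage index* is $\limsup|s_k|/N_k$.

"Almost every $f$" refers to the distribution of

$$f(t)=\sum_{i\ge0}\xi_i\,\frac{t^i}{\sqrt{i!}},$$

where the $\xi_i$ are independent standard normal variables. Every nonempty open subset of $\mathcal E$ has positive measure. In particular, so has the set of functions with a simple real zero.

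*The order–storage curve.*

For a real parameter $\tau\ge1$ put

$$\chi_j=\min\{1,\max\{0,\tau+1-j\}\}\quad(j\ge1),\qquad \beta_l=\sum_{j=1}^{\nu}2^{\nu-j}\chi_{j+l\nu}\quad(l\ge0).\tag{2}$$

Define $r=r(\tau)>0$, the numbers $u_j$, and $\sigma=\sigma(\tau)$ by

$$\sum_{l\ge0}\beta_l r^{-l-1}=1,\qquad u_j=\sum_{l\ge0}\chi_{j+l\nu}r^{-l},\qquad \sigma=\frac1{u_1}\sum_{j\ge1}u_j.\tag{3}$$

All these sums are finite. The function $r(\tau)$ is continuous and strictly increasing, with $r(1)=2^n$ and limit $2^{n+1}$. The function $\sigma(\tau)$ is continuous and $\sigma(1)=1$. Since $u_1\le2$, we have $\sigma(\tau)\ge\tau/2$, so $\sigma$ takes every value in $[1,\infty)$. For $\tau\le\nu$ we get $\sigma=\tau$ and $r=\beta_0$, which is the right side of (1).

The orders of the intermediate approximations will be

$$p_j=u_j/u_1+p_1+\dots+p_{j-1}\qquad(j\ge1),\tag{4}$$

so that $p_1=1$. Summing (4) over $j\le i$ gives

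$$p_i=\sigma+\sum_{l=1}^{i-2}(i-1-l)\,p_l\qquad(i\ge\tau).\tag{5}$$

Next, $p_1+\dots+p_\nu=\sum_{j\le\nu}2^{\nu-j}u_j/u_1=r/u_1$, and $ru_j=r+u_{j+\nu}$ for $j\le\tau$. Induction on $j$ in (4) therefore yields

$$p_{j+\nu}=r\,p_j\qquad(1\le j\le\tau).\tag{6}$$

## 3. Derivative free families with memory

Fix $\tau>1$ and let $m=\lceil\tau\rceil$. Besides $x_k$, the method stores a polynomial model of $f$,

$$P_k(t)=\sum_{j=0}^m\gamma_{k,j}(t-x_k)^j,$$

whose coefficients are the self-correcting parameters. Two devices save storage. The nodes lie on grids that allow the old ones to be recovered from $x_k$ and a few bits. In addition, the rounding error of each coefficient is passed on to the higher coefficients.

*Precision schedule.*

Let $H$ be a large integer. For all integers $k$ put

$$h_k=Hr^k,\quad A_k=h_k+\sqrt{h_k},\quad g_k=g\sqrt{h_k},\quad u_{k,j}=\sum_{l\ge0}\chi_{j+l\nu}A_{k-1-l},\tag{7}$$

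where $g=\big(\sum_l\beta_lr^{-(l+1)/2}-1\big)/(2^\nu-1)>0$. The $g_k$ are guard bits. Define

$$d_{k,j}=u_{k,j}-g_k+\sum_{i<j}d_{k,i},\qquad\delta_{k,j}=2^{-d_{k,j}}\qquad(1\le j\le\nu).\tag{8}$$

By (3), (4) and the choice of $g$,

$$\sum_{j=1}^\nu d_{k,j}=\sum_{j=1}^\nu2^{\nu-j}(u_{k,j}-g_k)=A_k,\qquad d_{k,j}=h_{k-1}u_1p_j+O(\sqrt{h_k}).\tag{9}$$

*Nodes.*

The nodes of iteration $k$ are $y_{k,1}=x_k,\ y_{k,2},\dots,y_{k,\nu}$. For the symbols $y$ and $\delta$ only, the subscript $(k,\nu+1)$ means $(k+1,1)$. We write

$$\langle z\rangle_\delta=\delta(\lfloor z/\delta\rfloor+3),\qquad I_{k,j}=[\,y_{k,j}-5\delta_{k,j},\ y_{k,j}\,],$$

$$\pi_{k,j}(t)=\prod_{i=1}^{j}(t-y_{k,i}),\qquad W_{k,j}=\prod_{l\ge0:\ j+l\nu\le m}\pi_{k-1-l,\nu}.\tag{10}$$

Thus $W_{k,j+1}$ divides $W_{k,j}$, and $W_{k,j}=1$ for $j>m$. For $j\le m$ we have $W_{k+1,j}=\pi_{k,\nu}W_{k,j+\nu}$.

*Rounding.*

For a polynomial $Q$, expanded in powers of $t-x_k$, define $\mathrm{Rd}_k(Q)$ as follows. For $j=1,\dots,m+1$ in turn, subtract $\theta_jE_j$, where

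$$E_j(t)=2^{-u_{k,j}-g_k}(t-x_k)^{j-1}\,\frac{W_{k,j+1}(t)}{W_{k,j+1}(x_k)}.\tag{11}$$

Here $\theta_j\in[0,1)$ is chosen to make the coefficient of $(t-x_k)^{j-1}$ a multiple of $2^{-u_{k,j}-g_k}$. Lower coefficients are not affected. Finally, delete all terms of degree greater than $m$.

*The family with memory.*

Given $x_k$, $P_k$ and the zeros of $W_{k,1}$, put $Q_0=P_k$ and compute, for $j=1,\dots,\nu$,

$$\begin{cases}
F_j=W_{k,j+1}\,\pi_{k,j-1},\qquad Q_j=Q_{j-1}+\dfrac{f(y_{k,j})-Q_{j-1}(y_{k,j})}{F_j(y_{k,j})}\,F_j,\\[2ex]
z_j=\text{the leftmost minimum point of }|Q_j|\text{ on }I_{k,j},\qquad y_{k,j+1}=\langle z_j\rangle_{\delta_{k,j+1}}.
\end{cases}\tag{12}$$

Then set $x_{k+1}=y_{k,\nu+1}$ and $P_{k+1}=\mathrm{Rd}_{k+1}(Q_\nu)$. Each iteration uses $n+1$ values of $f$.

The string $s_k$ lists the following integers:

- $k$, $H$ and $x_k/\delta_{k,1}$;
- $2^{u_{k,j+1}+g_k}\gamma_{k,j}$ for $0\le j\le m$;
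- $y/\delta-\lfloor x_k/\delta\rfloor$ for each zero $y$ of $W_{k,1}$, where $\delta$ is the mesh of $y$.

Wherever these formulae are undefined, the rules return a fixed output. This gives a method in the sense of Section 2.

To start from an approximation $z\ne\alpha$, take $H=\lfloor(-\log|f(z)|)^{1/2}\rfloor$. Define $x_0$ and the zeros of $W_{0,1}$ as $\langle z\rangle_\delta$, each with its own mesh $\delta$. Let $P_0=\mathrm{Rd}_0(Q)$, where $Q$ interpolates $f$ at the zeros of $W_{0,1}$. This requires a bounded number of extra values, once only.

## 4. R-order of convergence of the families with memory

Let $f$ be infinitely differentiable near a simple zero $\alpha$. In this section $C$ denotes constants that depend on $f,\alpha,n,\tau$, but not on $k$, $H$ or $z$. All polynomials have bounded degree, and $\|P\|$ is the largest modulus of a coefficient of $P$.

Since $\tau>1$, we have $1=p_1<p_2<\dots<p_{\nu+1}=r$. By (9), for large $H$ each mesh is at most $1/100$ of the preceding one. We shall show that all nodes satisfy

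$$\delta_{k,j}<y_{k,j}-\alpha\le4\delta_{k,j}.\tag{13}$$

A node $\langle z\rangle_\delta$ does so whenever $|z-\alpha|\le\delta$. As long as (13) holds, the nodes are distinct, and the intervals $I_{k,j}$ are nested and contain $\alpha$.

Put $w_{k,j}=\sum_{l\ge0:\,j+l\nu\le m}A_{k-1-l}$. If (13) holds up to $x_k$, then on the complex disc $|t-x_k|\le10\delta_{k,1}$,

$$C^{-1}2^{-w_{k,j}}\le|W_{k,j}(t)|\le C\,2^{-w_{k,j}}.\tag{14}$$

The definitions also give $w_{k,j+1}\le u_{k,j}\le w_{k,j}$. Hence $\lambda_{k,j}=2^{w_{k,j}-u_{k,j}}\ge1$, and for $j\le m$,

$$\lambda_{k+1,j}=2^{(1-\chi_j)A_k}\lambda_{k,j+\nu}\ge\lambda_{k,j+\nu}.$$

We measure the error of the model by the seminorms

$$[\varphi]_{k,i}=\lambda_{k,i}^{-1}\max_{I_{k,1}}\big|(\varphi/W_{k,i})^{(i-1)}\big|.\tag{15}$$

The first step is to check that rounding is harmless.

**Lemma 1.** *Suppose that $H$ is large and (13) holds up to $x_k$. Let $B\ge1$, $\|Q\|\le B$ and $[f-Q]_{k,i}\le B$ for $i\le m$. Then $P=\mathrm{Rd}_k(Q)$ satisfies $\|P\|\le CB$ and $[f-P]_{k,i}\le CB$ for $i\le m+\nu$.*

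**Proof.** By (14) and $w_{k,j+1}\le u_{k,j}$ we have $\|E_j\|\le C$. Therefore

$$Q-P=\sum_{j=1}^{m+1}\theta_jE_j+(t-x_k)^{m+1}G,\qquad\|G\|\le CB,\quad\|P\|\le CB.$$

This settles the case $i>m$, where $W_{k,i}=\lambda_{k,i}=1$.

Let $i\le m$ and $\delta=\delta_{k,1}=2^{g_k-u_{k,1}}$. If $i>j$, then $E_j/W_{k,i}$ is a polynomial of norm at most $C$, so $[E_j]_{k,i}\le C$. If $i\le j$, Cauchy's estimate on the disc in (14) gives

$$[E_j]_{k,i}\le C\,2^{u_{k,i}-u_{k,j}-g_k}\,\delta^{j-i}\le C.$$

For $i<j$ the last step uses $u_{k,i}\le u_{k,1}$. In the same way,

$$[(t-x_k)^{m+1}G]_{k,i}\le CB\,2^{u_{k,i}}\delta^{m+2-i}\le CB\,2^{2g_k-u_{k,1}}\le CB.\qquad\square$$

We now prove by induction on $k$ that (13) holds up to $x_k$ and that

$$\|P_k\|\le B_k,\qquad[f-P_k]_{k,i}\le B_k\quad(i\le m+\nu),\qquad B_k=C_0^{\,k+1},\tag{16}$$

with a constant $C_0$ independent of $H$.

*The start.*

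As $z\to\alpha$ we have $H\to\infty$ and $|z-\alpha|\le C2^{-H^2}\le\delta_{0,1}$, so the initial nodes satisfy (13). For the initial interpolant $Q$ we have $\|Q\|\le C$, and $(f-Q)/W_{0,1}$ is a divided difference of $f$. Hence $[f-Q]_{0,i}\le C$, and Lemma 1 gives (16) for $k=0$.

*The inner steps.*

Assume the assertion for $k$ and put $\varphi_j=f-Q_j$. We claim, for $j=0,\dots,\nu$, that $\varphi_j$ vanishes at $y_{k,1},\dots,y_{k,j}$, that $y_{k,j+1}$ satisfies (13), and that

$$\|Q_j\|\le CB_k,\qquad[\varphi_j]_{k,i}\le CB_k\quad(j<i\le m+\nu).\tag{17}$$

For $j=0$ this is the hypothesis. Given the zeros and (17), the interpolation remainder formula applied to $\varphi_j/W_{k,j+1}$ yields

$$|\varphi_j(t)|\le CB_k\,2^{-u_{k,j+1}}\,|\pi_{k,j}(t)|\qquad(t\in I_{k,1}).\tag{18}$$

Suppose the claim holds for $j-1$. By (14) and (18), the multiplier of $F_j$ in (12) has modulus at most $CB_k2^{w_{k,j+1}-u_{k,j}}\le CB_k$. For $i>j$, the quotient $F_j/W_{k,i}$ is a polynomial of norm at most $C$. This proves (17) for $j$, and $\varphi_j$ has the required zeros by construction.

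On $I_{k,j}$ we have $|\pi_{k,j}|\le5^j\delta_{k,1}\cdots\delta_{k,j}$. Thus (8) and (18) give

$$\max_{I_{k,j}}|\varphi_j|\le CB_k2^{-g_k}\delta_{k,j+1}.$$

For $j=\nu$ we have used $u_{k,\nu+1}+A_k=u_{k+1,1}$ and $g_{k+1}\ge g_k$. Since $|Q_j(z_j)|\le|Q_j(\alpha)|=|\varphi_j(\alpha)|$, the value $|f(z_j)|$ is at most twice this maximum. Consequently

$$|z_j-\alpha|\le CB_k2^{-g_k}\delta_{k,j+1}\le\delta_{k,j+1}.$$

The last inequality holds for all $k\ge0$ when $H$ is large, because $g_k=g\sqrt H\,r^{k/2}$. So $y_{k,j+1}$ satisfies (13), and the claim follows.

*Passage to the next iteration.*

Let $i\le m$ and $\psi=\varphi_\nu/W_{k,i+\nu}$. Since $\psi$ vanishes at the nodes of iteration $k$,

$$\varphi_\nu(t)/W_{k+1,i}(t)=\psi[y_{k,1},\dots,y_{k,\nu},t].$$

By the mean value theorem for divided differences, the derivative of order $i-1$ of this function is bounded by $\max_{I_{k,1}}|\psi^{(i+\nu-1)}|$. Hence $[\varphi_\nu]_{k+1,i}\le[\varphi_\nu]_{k,i+\nu}\le CB_k$. Lemma 1 gives (16) for $k+1$, provided $C_0$ was chosen large enough.

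*Storage.*

By (9) and (13), $N_k=h_{k-1}u_1+O(\sqrt{h_k})$. Up to $O(\sqrt{h_k})$, the approximation $x_k$ takes $u_{k,1}$ bits, and $\gamma_{k,j}$ takes at most $u_{k,j+1}$ bits for $j\ge1$. By (18) with $j=0$ we have $|\gamma_{k,0}|\le CB_k\delta_{k,1}$, so this coefficient takes $O(\sqrt{h_k})$ bits. The integers describing the old nodes are bounded, and $k$, $H$ and the separators take $O(\log h_k)$ bits. Altogether,

$$|s_k|\le h_{k-1}\sum_ju_j+O(\sqrt{h_k}).$$

We have proved the following theorem.

**Theorem 1.** *Let $n\ge1$ and $\tau>1$, and let $f$ be infinitely differentiable near a simple zero $\alpha$. If $z\ne\alpha$ is sufficiently close to $\alpha$, then the family (12) converges to $\alpha$ with*

$$N_{k+1}=r(\tau)N_k+O(\sqrt{N_k}),\qquad|s_k|\le\sigma(\tau)N_k+O(\sqrt{N_k}).$$

*Its R-order is $r(\tau)$ and its storage index is at most $\sigma(\tau)$.*

**Remark 1.** For $\tau=1$, take the derivative free Kung–Traub family and round $x_{k+1}$ to $\lceil-2^n\log|f(x_k)|\rceil$ binary places. Then $N_{k+1}\ge2^nN_k-O(1)$ and $|s_{k+1}|\le2^nN_k+O(1)$. Unless the zero is hit exactly, the R-order is at least $2^n$ and the storage index is at most 1.

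## 5. Upper bound of the R-order for arbitrary methods

Fix a method and $\tau\ge1$, and put $M=\lfloor\tau\rfloor$ and $J=M+\nu$. Start the method from any pair $(k,s)$. Let $L_1,\dots,L_J$ be its next $J$ evaluations, which extend over more than one iteration. For a finite set $Z\subset\mathbb R$ write $\rho(t,Z)=\min\{1,\operatorname{dist}(t,Z)\}$, with $\rho(t,\emptyset)=1$.

*Generalized nodes.*

We attach to $L_i$ a finite set $Z_i$ that plays the part of its node. For a derivative free method, $Z_i$ consists of the point at which $L_i$ evaluates.

For any other method, let $\mathcal P_d$ be the polynomials of degree at most $d$, and consider the nonzero spaces among

$$\{q\in\mathcal P_d:\ L_hq=L_{h+1}q=\dots=L_iq=0\}\qquad(1\le h\le i,\ \ d\le J).$$

Let $Z_i$ consist of the real parts of the zeros of their Wronskians.

In both cases the size of $Z_i$ is bounded in terms of $J$. Its elements, in increasing order, are Borel functions of the first $i-1$ results.

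We use the following fact [3, Lemma 2.1]. *Let $1\le e\le d$. If an $e$-dimensional space of complex polynomials of degree at most $d$ has a nonzero member with at least $e$ zeros in a closed disc, then its Wronskian has a zero in the concentric closed disc enlarged by a factor depending only on $d$ and $e$.* The next lemma and its proof are adapted from [3, Section 3.3].

**Lemma 2.** *Let $K\ge1$ and $0\le j\le J$. There is a real polynomial $q\in\mathcal P_j$ with $\|q\|=1$ and $L_1q=\dots=L_jq=0$ such that*

$$|q(t)|\ge\kappa\prod_{i=1}^j\rho(t,Z_i)\qquad(-K\le t\le K),\tag{19}$$

*where $\kappa>0$ depends only on $J$ and $K$.*

**Proof.** If $\|q\|=1$ and $q$ has zeros $t_1,\dots,t_d$, its leading coefficient has modulus at least $\prod(1+|t_e|)^{-1}$. Hence

$$|q(t)|\ge(K+2)^{-d}\prod_{e=1}^d\min\{1,|t-t_e|\}\qquad(|t|\le K).$$

For a derivative free method, take the normalized node polynomial.

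Otherwise take $q$ of least degree $d$ in the common kernel, so that $d\le j$. Let $V_i$ be the common kernel of $L_1,\dots,L_i$ in $\mathcal P_d$. Then $\dim V_0=d+1$, $\dim V_j=1$, and each step lowers the dimension by at most one. So there are distinct indices $i_1,\dots,i_d\in\{1,\dots,j\}$ with $\dim V_{i_e}=e$.

Number the zeros of $q$ by increasing distance from $t$. Since $q\in V_{i_e}$, the quoted fact gives $\operatorname{dist}(t,Z_{i_e})\le C|t-t_e|$, with $C$ depending only on $J$. The remaining factors in (19) are at most one. $\square$

*The cost of extra accuracy.*

Put $\hat Z_i=Z_i\cup\{x_{k+e}\}$ if $i=1+e\nu$ for an integer $e\ge0$, and $\hat Z_i=Z_i$ otherwise. This set is also determined by the first $i-1$ results. For a zero $\alpha$ of $f$ define

$$a_i=-\log\rho(\alpha,Z_i),\qquad\hat a_i=-\log\rho(\alpha,\hat Z_i)\ge a_i.$$

Interpolation through the new data alone gives the $i$-th node about $a_1+\dots+a_{i-1}$ correct bits. The proof below shows that the excesses over this amount, added over all the steps, cannot be much greater than $|s|$.

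**Lemma 3.** *For almost every $f$, every real zero $\alpha$ of $f$ and every $\eta>0$, all but finitely many pairs $(k,s)$ satisfy*

$$\hat a_i\le(1+\eta)(|s|+k)+\sum_{l=1}^{i-2}(i-1-l)\,a_l\qquad(1\le i\le J).\tag{20}$$

**Proof.** Fix $(k,s)$, an index $i\le J$ and an integer $K\ge2$. Here $C$ depends only on $J$ and $K$. Call a zero $\alpha$ *admissible* if $|\alpha|\le K-1$ and $|f'|\le K$ on $[-K,K]$. For a vector $b=(b_1,\dots,b_i)$ of nonnegative integers put

$$S_l=b_1+\dots+b_{l-1},\qquad e_l=\max\{0,b_l-S_l\},\qquad e(b)=e_1+\dots+e_i.$$

Let $G_b$ be the set of $f$ having an admissible zero with $b_l\le a_l<b_l+1$ for all $l<i$ and $\hat a_i\ge b_i$. We claim that its outer probability satisfies

$$\Pr(G_b)\le C\,2^{-e(b)}.\tag{21}$$

Let $\Lambda=\{l:e_l\ge2\}$. For $f\in G_b$ and $l\in\Lambda$, there is a point $z_l$ of $Z_l$ (of $\hat Z_i$ if $l=i$) with $|z_l-\alpha|\le2^{-b_l}$. At the cost of a factor $C$ we may fix the position of each $z_l$ in its set. Then $z_l$ is a Borel function of the first $l-1$ results; put $z_l=0$ if that position does not exist.

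For $l\in\Lambda$ and $h<l$ we have $b_l\ge b_h+2$. Hence, on the part of $G_b$ under consideration,

$$|z_l|\le K,\qquad\rho(z_l,Z_h)\ge2^{-b_h-2}\ \ (h<l),\qquad|z_l-z_h|\le2^{1-b_h}\ \ (h<l,\ h\in\Lambda),\tag{22}$$

$$|f(z_l)|\le K2^{-b_l}.\tag{23}$$

Introduce independent standard normal variables $\zeta_l$ for $l\in\Lambda$, independent of $f$. Just before the $l$-th evaluation, make the auxiliary observation

$$Y_l=f(z_l)+2^{-b_l}\zeta_l,$$

which the method does not see. All observations are now adaptively chosen linear functionals of the standard Gaussian sequence $(\xi,\zeta)$. Conditionally on the earlier ones, each is normal. Its standard deviation is the norm of its restriction to the common kernel in $\ell^2$ of the earlier functionals (see, e.g., [13, Chapter 6]).

Whether (22) holds for $l$ is decided before $Y_l$ is observed. Suppose it does, and take $q$ from Lemma 2 with $j=l-1$. Then $|q(z_l)|\ge C^{-1}2^{-S_l}$. The displacement

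$$f\to f+q,\qquad\zeta_h\to\zeta_h-2^{b_h}q(z_h)\quad(h\in\Lambda,\ h<l)$$

changes no earlier observation, and it changes $Y_l$ by $q(z_l)$. By (22), $|q(z_h)|\le|q(z_l)|+C2^{-b_h}$. The $\ell^2$-norm of the displacement is therefore at most

$$C\big(1+2^{S_l}|q(z_l)|\big)\le C\,2^{S_l}|q(z_l)|.$$

So the conditional standard deviation of $Y_l$ is at least $C^{-1}2^{-S_l}$. The conditional probability that $|Y_l|\le(K+1)2^{-b_l}$ is thus at most $C2^{-e_l}$.

By successive conditioning, the probability that this inequality and (22) hold for all $l\in\Lambda$ is at most $C2^{-e(b)}$. The indices outside $\Lambda$ cost only a constant, since $e_l\le1$ for them. All these conditions follow from (22), (23) and $\max|\zeta_l|\le1$. The last event is independent of $f$ and has probability at least $C^{-1}$. This proves (21).

Letting $b_i\to\infty$ in (21) and using induction on $i$, we see that almost surely all $\hat a_i$ are finite for admissible zeros. Take $b_l=\lfloor a_l\rfloor$ for $l<i$ and $b_i=\lfloor\hat a_i\rfloor$.

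Since $b_l\le2^le(b)$, at most $C(1+e)^J$ vectors have $e(b)=e$. Thus, for any fixed $\vartheta\in(0,1)$, the probability that $e(b)\ge T$ for some admissible zero is $O(2^{-\vartheta T})$, uniformly in $(k,s)$.

Put $T=(1+\eta/2)(|s|+k)$ and choose $\vartheta$ with $\vartheta(1+\eta/2)>1$. There are $2^\ell$ strings of length $\ell$, so the probabilities are summable over all pairs $(k,s)$. By the Borel–Cantelli lemma, almost surely all but finitely many pairs satisfy

$$b_i-\sum_{l=1}^{i-2}(i-1-l)b_l=\sum_{l=1}^i(b_l-S_l)\le e(b)<(1+\eta/2)(|s|+k).$$

As $\hat a_i<b_i+1$ and $b_l\le a_l$, this gives (20) with finitely many exceptions. Finally, intersect over all $i$, all $K$ and all rational $\eta>0$. $\square$

*Growth of the accuracy.*

Let $f$ be as in Lemma 3. Consider a run converging to $\alpha$ with storage index at most $\sigma=\sigma(\tau)$. Write $a_{k,i}$ and $\hat a_{k,i}$ for the quantities belonging to $(k,s_k)$. The set $\hat Z_i$ of iteration $k+1$ is contained in the set $\hat Z_{i+\nu}$ of iteration $k$, so

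$$\hat a_{k+1,i}\le\hat a_{k,i+\nu}\qquad(1\le i\le M).\tag{24}$$

Fix $\eta>0$ and put

$$c_k=\max_{i\le M}\frac{\hat a_{k,i}}{p_i},\qquad c_k'=(1+\eta)^2(c_k+k).$$

Since $N_k\le\hat a_{k,1}\le c_k$, for large $k$ we have $(1+\eta)(|s_k|+k)\le\sigma c_k'$.

We claim that $\hat a_{k,i}\le c_k'p_i$ for all $i\le J$. For $i\le M$ this holds by definition. For $i>M$ it follows by induction from (20) and (5):

$$\hat a_{k,i}\le c_k'\Big(\sigma+\sum_{l=1}^{i-2}(i-1-l)p_l\Big)=c_k'p_i.$$

Now (24) and (6) give $c_{k+1}\le(1+\eta)^2r\,(c_k+k)$ for large $k$. Hence $\limsup N_k^{1/k}\le(1+\eta)^2r$. Since $\eta$ is arbitrary, we obtain the upper bound.

**Theorem 2.** *Let $n\ge1$ and $\tau\ge1$, and fix any method of Section 2. For almost every $f$, every run that converges to a zero of $f$ with storage index at most $\sigma(\tau)$ satisfies*

$$\limsup_{k\to\infty}N_k^{1/k}\le r(\tau).$$

The function $\sigma(\tau)$ is strictly increasing. Indeed, if $\tau<\tau'$ and $\sigma(\tau')\le\sigma(\tau)$, the family of Theorem 1 for $\tau'$ would violate Theorem 2 for $\tau$. We may therefore define $R_n$ on $[1,\infty)$ by

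$$R_n(\sigma(\tau))=r(\tau).$$

Theorems 1 and 2 and Remark 1 combine into the main result.

**Theorem 3.** *Let $n\ge1$ and $\sigma\ge1$. Among the methods of Section 2, the highest R-order that can be guaranteed at simple zeros of real entire functions with storage index at most $\sigma$ is exactly $R_n(\sigma)$. It is attained by a derivative free method. The function $R_n$ is given by (1) for $\sigma\le n+1$ and by (2) and (3) in general. It increases strictly from $2^n$ and tends to $2^{n+1}$.*

**Remark 2.** At $\sigma=1$, Theorem 2 is a form of the Kung–Traub bound for the R-order of typical runs. Colbrook's theorem [3] concerns the worst-case error of a single step and requires no measurability. Our proof does use the Borel assumption.

## 6. Necessity of the self-correcting parameter

We turn to the case of equality. Consider a derivative free method, and denote its nodes in iteration $k$ by $y_{k,1},\dots,y_{k,\nu}$. Nothing is assumed about how they are computed.

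Let $f$ be as in Lemma 3. Suppose that a run converges to $\alpha$ with storage index at most $\sigma=\sigma(\tau)$, and that $N_{k+1}/N_k\to r=r(\tau)$. Then $k=o(N_k)$, and (20) becomes

$$\hat a_{k,i}\le|s_k|+\sum_{l=1}^{i-2}(i-1-l)\,a_{k,l}+o(N_k).\tag{25}$$

In particular, the numbers $\ell_i=\limsup_k\hat a_{k,i}/(p_iN_k)$, $i\le J$, are finite. Let $\ell$ be the largest of them. By (24) and (6), $\ell_i\le\ell_{i+\nu}$ for $i\le M$, so $\ell=\ell_i$ for some $i>M$. For this $i$, (25) and (5) give

$$\ell p_i\le\sigma+\ell\,(p_i-\sigma).$$

Hence $\ell\le1$.

Now choose $i=1+e\nu$ with $M<i\le J$. Then $e\ge1$ and $p_i=r^e$ by (6), so

$$\hat a_{k,i}\ge N_{k+e}=(p_i+o(1))N_k.$$

On the right side of (25) we have $|s_k|\le(\sigma+o(1))N_k$ and $a_{k,l}\le(p_l+o(1))N_k$. By (5) these bounds, with their positive weights, add up to $(p_i+o(1))N_k$. Each of them must therefore be an asymptotic equality. This applies to every $l\le n$, because $i-2\ge n$.

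Finally, suppose that $n\ge2$, $\sigma>1$ and $\alpha$ is simple. Put $\mu=p_2-1=u_2/u_1\in(0,1]$. For large $k$, define $\gamma_k$ by $y_{k,2}=y_{k,1}+\gamma_kf(y_{k,1})$. Then

$$\big|1+\gamma_kf[y_{k,1},\alpha]\big|=\left|\frac{y_{k,2}-\alpha}{y_{k,1}-\alpha}\right|=|\varepsilon_k|^{\mu+o(1)}.$$

Thus $\gamma_k$ is bounded. Moreover, $f[y_{k,1},\alpha]-f'(\alpha)=O(|y_{k,1}-\alpha|)$ and $|y_{k,1}-\alpha|=|\varepsilon_k|^{1+o(1)}$. This establishes the following theorem.

**Theorem 4.** *Fix a derivative free method and $\sigma\ge1$, and let $\tau$ satisfy $\sigma(\tau)=\sigma$. For almost every $f$, every run that converges to a simple zero $\alpha$ with storage index at most $\sigma$ and with $N_{k+1}/N_k\to R_n(\sigma)$ satisfies*

$$|s_k|/N_k\to\sigma,\qquad|y_{k,j}-\alpha|=|\varepsilon_k|^{p_j+o(1)}\quad(1\le j\le n).$$

*If in addition $n\ge2$ and $\sigma>1$, then for large $k$*

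$$y_{k,2}=y_{k,1}+\gamma_kf(y_{k,1}),\qquad|1+\gamma_kf'(\alpha)|\le|\varepsilon_k|^{\mu-o(1)},$$

*where $\mu=u_2/u_1>0$. For $\sigma\le n+1$ we have $\mu=\min\{1,\sigma-1\}$.*

## 7. Numerical values

Table 1 lists some points of the curve, calculated from (2) and (3). Several of these orders, such as $3.562$, $7$, $14$ and $15.516$, have appeared as the orders of particular methods [6–8]. The table gives the least storage index with which each can be guaranteed.

**Table 1.** The maximal R-order, with the storage index in parentheses.

| $n$ | $\tau=1$ | $\tau=2$ | $\tau=3$ | $\tau=4$ | $\tau=5$ | Limit |
|---|---|---|---|---|---|---|
| 1 | 2 (1) | 3 (2) | 3.562 (2.56) | 3.791 (3.58) | 3.901 (4.41) | 4 |
| 2 | 4 (1) | 6 (2) | 7 (3) | 7.531 (3.65) | 7.772 (4.66) | 8 |
| 3 | 8 (1) | 12 (2) | 14 (3) | 15 (4) | 15.516 (4.76) | 16 |
| 4 | 16 (1) | 24 (2) | 28 (3) | 30 (4) | 31 (5) | 32 |

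Table 2 concerns the three accelerations of [5]. By the error relations derived there, $1+\gamma_kf'(\alpha)$ has the size $|\varepsilon_k|^\mu$, so that $\gamma_k$ has about $\mu N_k$ correct bits.

**Table 2.** The methods of Džunić and Petković.

| Calculation of $\gamma_k$ | Range | $\mu$ | Order obtained in [5] |
|---|---|---|---|
| Secant through the $j$-th approximation | $1\le j<n$ | $2^{j-n}$ | $2^n+2^{j-1}$ |
| Quadratic interpolation | $n\ge3$ | $3/4$ | $11\cdot2^{n-3}$ |
| Cubic interpolation | $n\ge4$ | $7/8$ | $23\cdot2^{n-4}$ |

In every row the order equals $2^n+2^{n-1}\mu=R_n(1+\mu)$. No method of Section 2 can guarantee more while storing only as many bits as are correct in $x_k$ and $\gamma_k$ together. The formulae of [5] keep old nodes and function values in order to calculate $\gamma_k$; the family (12) reaches the same orders within that bit budget. In particular, a gain of 50% is the most that one extra number as long as the approximation can give.
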